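\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{definition*}{Definition}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Ex{\mathbf{E}}
\def\d{\,{\rm d}}
\def\ii{{\rm i}}
\def\F{{\mathcal F}}
\def\N{{\mathcal N}}
\def\T{{\mathcal T}}
\def\G{{\mathcal G}}
\def\PP{{\mathcal P}}
\def\EE{{\mathcal E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{{\bf The Pointwise Price of Second Order Efficiency\\ for a Poisson Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical mean function of a periodic Poisson process observed over $n$ periods is asymptotically efficient both at each point and in mean integrated squared error (MISE). Over a Sobolev ball of order $m$, smoothing lowers the MISE by $\Pi n^{-2m/(2m-1)}$, with a Pinsker type constant $\Pi$. We ask how much of this gain survives if the mean squared error may nowhere exceed that of the empirical mean function by more than $x$, and we find the order of the answer for every $x\ge0$. For $x=0$ and $m=2$ it is $n^{-17/12}(\log n)^{1/3}$, against $n^{-3/2}$ for linear estimators and $n^{-4/3}$ without the restriction. Near full efficiency we find the exact constant: as $\eta\to0$, keeping the fraction $1-\eta$ of the gain costs, at the worst point, $(2+o(1))\log(1/\eta)$ times the gain itself.
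\end{abstract}

\textbf{MSC2020 numbers:} 62G05, 62M05, 62C20

\textbf{Keywords:} Poisson process, second order efficiency, pointwise risk, constrained minimax estimation.

\section{Introduction}
The empirical mean function of a periodic Poisson process is asymptotically efficient in two senses: at every fixed time, and for the mean integrated squared error (Kutoyants \cite{K}). Gasparyan \cite{G} recalls both properties and then refines the second one. Following the work of Golubev and Levit \cite{GL} on distribution functions, he gives the second order term $-\Pi n^{-2m/(2m-1)}$ of the MISE over a Sobolev ball and proposes a linear estimator with the weights of Pinsker \cite{P}. The corresponding lower bound is the subject of \cite{GK}, and Dalalyan and Kutoyants \cite{DK} treat ergodic diffusions in the same spirit. This leaves a question about the first property. Can the second order gain be had without making the estimator worse than the empirical one at any time $t$? If it cannot, what is the price?

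We show that it cannot, and we determine the trade-off: in order of magnitude over its whole range, and with the exact constant near full efficiency. In particular, the best gain of an estimator that is nowhere worse than the empirical one is the geometric mean of two classical second order rates, multiplied by a fractional power of $\log n$. Linear estimators miss it by a power of $n$.

We know of no earlier study of this trade-off at the second order. The pointwise benefit of smoothing, taken by itself, goes back to Reiss \cite{R}. The closest work is that of Cai, Low and Zhao \cite{CLZ}, who compare the \emph{first} order global and pointwise rates for a function in a Besov ball and find a logarithmic penalty. Our formulation is of the type introduced by Hodges and Lehmann \cite{HL2} and studied for normal means by Efron and Morris \cite{EM} and by Bickel \cite{B}. One of our estimators is a smoothed form of the limited translation rule of \cite{EM}. Another estimates a well chosen entire function without bias, a device familiar from the estimation of non-smooth functionals \cite{LNS}. The impossibility results combine Bernstein's inequality for polynomials with the van Trees method \cite{GiL}, the differential inequality for the bias of \cite{HL1}, Pinsker's prior, and a change of measure in the spirit of \cite{BL}.

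\section{Auxiliary Results}

Time is measured in periods, so that a Poisson process with a $1$-periodic intensity $\lambda$ is observed on $[0,n]$. Superposing the $n$ periods gives a Poisson process $X$ on $[0,1]$ with intensity $n\lambda$; its points are denoted by $T_i$. The mean function and its empirical estimator are
$$\Lambda(t)=\int_0^t\lambda(s)\d s,\qquad \hat\Lambda_n(t)=\frac{X(t)}{n},\qquad t\in[0,1].$$
Since $X$ is sufficient and the loss is convex, we may take an estimator $\bar\Lambda_n(t)$ to be a measurable function of $(t,X)$. It is \emph{linear} if $\bar\Lambda_n(t)=c_t+\int k_t\d X$ with non-random $c_t\in\mathbb R$ and $k_t\in L_2[0,1]$.

The risk of $\hat\Lambda_n(t)$ equals $\Lambda(t)/n$. To the first order this is the local minimax bound, both for fixed $t$ and after integration in $t$ \cite{K}. We therefore study the excess risk
$$\Delta(\bar\Lambda_n,\Lambda,t)=\Ex_\Lambda(\bar\Lambda_n(t)-\Lambda(t))^2-\frac{\Lambda(t)}n .$$

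\begin{definition*}
The gain and the pointwise price of an estimator over a class $\F$ are
$$\G(\bar\Lambda_n)=-\sup_{\Lambda\in\F}\int_0^1\Delta(\bar\Lambda_n,\Lambda,t)\d t,\qquad
\PP(\bar\Lambda_n)=\sup_{\Lambda\in\F}\ \sup_{0\le t\le1}\Delta(\bar\Lambda_n,\Lambda,t).$$
For $x\in[0,\infty]$ the best gain at price $x$ is
$$\Gamma_n(x)=\sup\{\G(\bar\Lambda_n):\ \PP(\bar\Lambda_n)\le x\}.$$
The same supremum over linear estimators is denoted by $\Gamma_n^{\rm lin}(x)$.
\end{definition*}

Put $M(f)=n^{-1/2}\int_0^1 f(s)(\d X(s)-n\lambda(s)\d s)$. We use the following standard formulas (see \cite{K,LP}), in which $f$ is bounded and may be complex in the product, $F(X)$ is square integrable, and $X+\delta_s$ is $X$ with a point added at $s$:
\begin{gather}
\Ex\, M(f)M(\tilde f)=\int_0^1 f\tilde f\lambda,\qquad \Ex\prod_i(1+f(T_i))=\exp\Big(n\int_0^1f\lambda\Big),\label{pgf}\\
\Ex\, F(X)M(f)=\sqrt n\int_0^1 f(s)\,\Ex[F(X+\delta_s)-F(X)]\,\lambda(s)\d s.\label{mecke}
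\end{gather}
The first formula extends to $L_2$. For a given estimator and a given $t$, write $\ell=\mathbf 1_{[0,t]}$ and $g=\sqrt n(\bar\Lambda_n(t)-\hat\Lambda_n(t))$. As $\sqrt n(\hat\Lambda_n(t)-\Lambda(t))=M(\ell)$, the normalized excess risk is
\begin{equation}\label{r}
r:=n\Delta(\bar\Lambda_n,\Lambda,t)=\Ex g^2+2\Ex\, gM(\ell).
\end{equation}
Throughout, $\|\cdot\|$ is the norm of $L_2[0,1]$.

\section{Main Result}

Fix an integer $m\ge2$ and constants $R>0$ and $0<\lambda_-<S<\lambda_+$. Among the $1$-periodic intensities for which $\lambda^{(m-2)}$ is absolutely continuous on the line, consider
$$\F=\Big\{\Lambda:\ \int_0^1[\Lambda^{(m)}(t)]^2\d t\le R,\quad \Lambda(1)\ge S,\quad \lambda_-\le\lambda\le\lambda_+\Big\}.$$
We also write $\lambda\in\F$. This is the class of \cite{G}, with bounds on the intensity added and with $\Lambda(1)\ge S$ in place of $\Lambda(1)=S$. The second change is needed because a statistician who knew $\Lambda(1)=S$ could use $S\hat\Lambda_n(t)/\hat\Lambda_n(1)$ and gain at the first order. No result of \cite{G,GK} is used below. Introduce
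$$d_0=\frac{m}{\pi(m-1)},\qquad \sigma_0^2=\frac{2m}{\pi(2m-1)},\qquad \kappa=\Big(\frac{Sd_0}{(2m-1)R}\Big)^{\frac1{2m-1}},\qquad \Pi=\kappa Sd_0 .$$
Then $\Pi=(2m-1)R\kappa^{2m}$ is the constant of \cite{G}. The gains of linear smoothers tuned for the MISE and for a single point have the orders
$$q_n=n^{-\frac{2m}{2m-1}}\qquad\text{and}\qquad p_n=n^{-\frac{2m-1}{2m-2}}=o(q_n).$$
For $x\in[0,\infty]$ put
$$z=\min\Big\{1,\frac{x+p_n}{q_n}\Big\},\qquad \Psi_n(x)=\sqrt z\,\Big(\log\frac ez\Big)^{\frac{m-1}{2m-1}},\qquad
\Psi_n^{\rm lin}(x)=\min\{1,n(x+p_n)\}^{\frac1{2m-1}}.$$

\begin{proposition*}
{\rm(i)} There are $C$ and $n_0$, depending only on $\F$, such that for all $n\ge n_0$ and $x\in[0,\infty]$
$$\Gamma_n(x)\le Cq_n\Psi_n(x),\qquad \Gamma_n^{\rm lin}(x)\le Cq_n\Psi_n^{\rm lin}(x).$$
{\rm(ii)} We have $\varlimsup_n\Gamma_n(\infty)/q_n\le\Pi$ and, as $\gamma\to\infty$,
$$\varlimsup_{n\to\infty}\frac{\Gamma_n(\gamma q_n)}{q_n}\le\Pi-\exp\Big\{-(1+o(1))\frac{\gamma}{2\Pi}\Big\}.$$
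\end{proposition*}

We now construct estimators that attain these bounds. A \emph{kernel of accuracy $\eta$} is a function $v=w^{(m-1)}$, where $w$ is real, infinitely differentiable and supported in some interval $[-A,A]$, such that the Fourier transform $\hat w(\xi)=\int w(s)e^{-\ii\xi s}\d s$ and the numbers $d=\int_0^\infty v$, $\sigma^2=\int_{\mathbb R}v^2$ satisfy
$$|\hat w|\le1,\qquad |\hat w(0)|^2\le\tfrac12,\qquad |d-d_0|\le\eta,\qquad|\sigma^2-\sigma_0^2|\le\eta .$$
For a bandwidth $b$, a frequency $\omega>0$ and $t\in\T_b=[Ab,1-Ab]$, let
\begin{align*}
Z_b(t)&=\frac1{\sqrt{nb}}\sum_i v\Big(\frac{t-T_i}b\Big),\\
U_{b,\omega}(t)&=\int_0^1\frac{(1-\xi)^2}{\xi}\ {\rm Im}\prod_i\Big[1+\frac{\ii\xi\omega}{\sqrt{nb}}\,v\Big(\frac{t-T_i}b\Big)\Big]\d\xi .
\end{align*}
For $\eta\in(0,1)$ and $V>0$, let $\psi$ be the odd function with $\psi'(u)=(1-\eta e^{u^2/(2V)})_+$. Our three estimators coincide with $\hat\Lambda_n$ outside $\T_b$, and on $\T_b$ they are
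\begin{align*}
\Lambda_n^{\rm lin}(t)&=\hat\Lambda_n(t)-\sqrt{b/n}\;Z_b(t),\\
\Lambda_n^{\circ}(t)&=\hat\Lambda_n(t)-\sqrt{b_1/n}\;Z_{b_1}(t)-Bn^{-1/2}\,U_{b,\omega}(t),\qquad b_1\le b,\\
\Lambda_n^{\ast}(t)&=\hat\Lambda_n(t)-\sqrt{b/n}\;\psi(Z_b(t)).
\end{align*}
The parameters depend on $n$, on $\F$ and on the allowed price. They are given in the proof.

\begin{theorem*}
The bounds of the Proposition are sharp.

{\rm(i)} Uniformly in $n\ge n_0$ and $x\in[0,\infty]$,
$$\Gamma_n(x)\asymp q_n\Psi_n(x),\qquad \Gamma_n^{\rm lin}(x)\asymp q_n\Psi^{\rm lin}_n(x).$$
These orders are attained by $\Lambda_n^\circ$ and $\Lambda_n^{\rm lin}$ respectively.

{\rm(ii)} We have $\Gamma_n(\infty)/q_n\to\Pi$. Both the upper and the lower limit, as $n\to\infty$, of $\Pi-\Gamma_n(\gamma q_n)/q_n$ have the form
$$\exp\Big\{-(1+o(1))\frac{\gamma}{2\Pi}\Big\},\qquad\gamma\to\infty.$$
This exponent is attained by $\Lambda_n^\ast$.
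\end{theorem*}

Since $\Gamma_n$ is non-decreasing, the following statements are immediate.

\begin{corollary*}
{\rm(a)} For estimators that are nowhere worse than $\hat\Lambda_n$ on $\F$,
$$\Gamma_n(0)\asymp\sqrt{p_nq_n}\,(\log n)^{\frac{m-1}{2m-1}},\qquad \Gamma_n^{\rm lin}(0)\asymp p_n .$$
{\rm(b)} Second order efficient estimators, that is, those with $\G/q_n\to\Pi$, exist at price at most $x_n$ if and only if $x_n/q_n\to\infty$.

\noindent{\rm(c)} A linear estimator that keeps a fixed positive fraction of the gain $\Pi q_n$ has price at least $c/n$ for some $c>0$, which is the order of the risk itself.
\end{corollary*}

The rate in (a) can be read as follows. A zero price leaves room for a bias of order $\sqrt{p_n}$ and no more. A nonlinear correction of this size, pointed against a local noise of size $\sqrt{q_n}$, gains the product of the two. The logarithm measures how abruptly the bias can change sign before the variance of the correction becomes too large. We do not identify the constants in part (i) of the Theorem, nor the limit in part (ii) for a fixed $\gamma$.

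\section{The Proof}

We work with the normalized quantities
$$h=nq_n=n^{-\frac1{2m-1}},\qquad \rho=np_n=n^{-\frac1{2m-2}},\qquad\varepsilon=nx .$$
Thus $nh^{2m-1}=n\rho^{2m-2}=1$, the ratio $\rho/h$ is a negative power of $n$, and $hz=\min\{h,\varepsilon+\rho\}$. A price at most $x$ means that $r\le\varepsilon$ for all $\Lambda\in\F$ and all $t$. The positive constants $c,C$ never depend on $n$, $x$, $t$ or $\Lambda$. Sections 4.1--4.3 bound $\Gamma_n$ and $\Gamma_n^{\rm lin}$ from below, and Sections 4.4--4.6 prove the Proposition. Together they give the Theorem.

\subsection{Kernels and the linear estimator}

By Wirtinger's inequality $\|\lambda'\|\le\|\lambda^{(m-1)}\|$, so
\begin{equation}\label{holder}
|\lambda(t)-\lambda(s)|\le\|\lambda^{(m-1)}\|\,|t-s|^{1/2}.
\end{equation}
With $H_0(\xi)=\min\{|\xi|^m,1\}$, direct integration gives
\begin{equation}\label{const}
\frac1{2\pi}\int_{\mathbb R}\frac{H_0}{\xi^2}\d\xi=d_0,\qquad\frac1{2\pi}\int_{\mathbb R}\frac{H_0^2}{\xi^2}\d\xi=\sigma_0^2,\qquad R\kappa^{2m-1}-S(2d_0-\sigma_0^2)=-Sd_0 .
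\end{equation}

\begin{lemma}\label{kernel}
Kernels of every accuracy exist. Fix one, put $\mu(t)=\Ex Z_b(t)$, and let $c_k$ be the complex Fourier coefficients of $\lambda^{(m-1)}$. Uniformly in $\Lambda\in\F$ and $t\in\T_b$,
\begin{gather*}
\mu(t)^2\le Cnb^{2m-2},\qquad\int_{\T_b}\mu^2\le nb^{2m-1}\sum_k|\hat w(2\pi kb)|^2|c_k|^2\le Rnb^{2m-1},\\
\Var Z_b(t)=\sigma^2\lambda(t)+O(\sqrt b),\qquad D(t):=b^{-1/2}\,\Ex Z_b(t)M(\ell)=d\,\lambda(t)+O(\sqrt b).
\end{gather*}
\end{lemma}

\begin{proof}
Take an even smooth function $H$ with compact support in $\mathbb R\setminus\{0\}$ and $0\le H\le(1-\delta)H_0$ for some $\delta>0$. The formula $\hat w(\xi)=H(\xi)(\ii\xi)^{-m}$ defines a real Schwartz function with $|\hat w|\le1-\delta$, $\hat w(0)=0$ and
$$d=-w^{(m-2)}(0)=\frac1{2\pi}\int\frac H{\xi^2}\d\xi,\qquad\sigma^2=\frac1{2\pi}\int\frac{H^2}{\xi^2}\d\xi .$$
By \eqref{const} these numbers can be made arbitrarily close to $d_0$ and $\sigma_0^2$. It remains to approximate $w$ in the Schwartz space by a compactly supported function.

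Integration by parts gives
$$\mu(t)=\sqrt{nb}\int v(u)\lambda(t-bu)\d u=\sqrt{nb}\;b^{m-1}\int w(u)\lambda^{(m-1)}(t-bu)\d u .$$
The two bounds on $\mu$ follow from the Cauchy--Schwarz inequality and Parseval's identity. By \eqref{pgf}, $\Var Z_b(t)=\int v(u)^2\lambda(t-bu)\d u$ and $D(t)=\int_0^\infty v(u)\lambda(t-bu)\d u$. Now apply \eqref{holder}.
\end{proof}

Here and in Section 4.2 we fix a kernel with $\sigma^2<d$, which is possible because $\sigma_0^2<d_0$. For $g=-\sqrt b\,Z_b(t)$, $t\in\T_b$ and small $b$, Lemma \ref{kernel} yields
\begin{equation}\label{lin}
r\le2\Ex g^2+2\Ex\, gM(\ell)=2b\,[\mu(t)^2+\Var Z_b(t)-D(t)]\le-cb+2b\mu(t)^2 .
\end{equation}
For $\Lambda_n^{\rm lin}$ take $b=c_0h\min\{1,\varepsilon+\rho\}^{1/(2m-1)}$, so that $c_0\rho\le b\le c_0h$. If $c_0$ is small, then on $\T_b$
$$r\le-cc_0\rho+Cc_0^{2m-1}(\varepsilon+\rho)\le\varepsilon ,$$
and $r=0$ elsewhere. For large $n$ the length of $\T_b$ is at least $1/2$, whence
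$$\int_0^1r\d t\le-cb/2+2Rc_0^{2m-1}b\le-cb/4 .$$
This proves $\Gamma_n^{\rm lin}(x)\ge cq_n\Psi_n^{\rm lin}(x)$.

\subsection{The estimator $\Lambda_n^\circ$}

Consider the function
$$\beta(u)=\int_0^1(1-\xi)^2\,\frac{\sin\xi u}{\xi}\d\xi,\qquad\beta'(u)=\frac{2(u-\sin u)}{u^3}\asymp\frac1{1+u^2}.$$
It is bounded. For $k\ge1$ the function $\xi^{k-1}(1-\xi)^2$ is at most $1$ on $[0,1]$ and has variation at most $2$. One integration by parts then gives $|\beta^{(k)}(u)|\le\min\{1,4/|u|\}$, and so
\begin{equation}\label{beta}
\beta^{(k)}(u)^2\le C\beta'(u)\qquad\text{for all }k\ge1,\ u\in\mathbb R .
\end{equation}

\begin{lemma}\label{U}
For $U=U_{b,\omega}(t)$, $\mu=\mu(t)$ and $Z=Z_b(t)$,
$$\Ex U=\beta(\omega\mu),\qquad\Ex\, UM(\ell)=\omega\sqrt b\,D(t)\beta'(\omega\mu),\qquad\Var U\le Ce^{\omega^2\Var Z}\beta'(\omega\mu).$$
\end{lemma}

\begin{proof}
Let $f(s)=(nb)^{-1/2}v((t-s)/b)$ and $\EE(\xi)=\prod_i(1+\ii\xi f(T_i))$. Then
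$$U=\int_{-1}^1(1-|\xi|)^2\,\frac{\EE(\xi\omega)-1}{2\ii\xi}\d\xi .$$
Formulas \eqref{pgf} and \eqref{mecke} give $\Ex\,\EE(\xi)=e^{\ii\xi\mu}$, $\Ex\,\EE(\xi)M(\ell)=\ii\xi e^{\ii\xi\mu}\sqrt b\,D(t)$ and
$$\Ex\,\EE(\xi)\EE(\xi')=e^{\ii(\xi+\xi')\mu-\xi\xi'\Var Z}=\sum_{k\ge0}\frac{(\Var Z)^k}{k!}\,(\ii\xi)^ke^{\ii\xi\mu}\,(\ii\xi')^ke^{\ii\xi'\mu}.$$
In particular the integrand defining $U$ is bounded in mean square, so Fubini's theorem applies. We obtain the first two claims and
$$\Var U=\sum_{k\ge1}\frac{(\omega^2\Var Z)^k}{k!}\,\beta^{(k)}(\omega\mu)^2 .$$
The last claim follows from \eqref{beta}.
\end{proof}

Choose the parameters of $\Lambda_n^\circ$ as
$$b_1=c_1\rho,\qquad\omega^2=\frac{\log(e/z)}{4\sigma^2\lambda_+},\qquad b=h\,\omega^{-\frac2{2m-1}},\qquad B=c_2\sqrt{hz}.$$
Since $\rho/h\le z\le1$, we have $c\le\omega^2\le C\log n$, and so $b_1\le b\le Ch$ for large $n$. Also
\begin{equation}\label{omega}
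\omega\sqrt b\asymp\sqrt h\,\Big(\log\frac ez\Big)^{\frac{m-1}{2m-1}}\ge\sqrt h .
\end{equation}
On $\T_b$ we have $g=g_1+g_2$ with $g_1=-\sqrt{b_1}Z_{b_1}(t)$ and $g_2=-BU$. By \eqref{r},
$$r\le\sum_{j=1}^2\big[2\Ex g_j^2+2\Ex\, g_jM(\ell)\big].$$
By \eqref{lin} the first term is at most $-cc_1\rho+Cc_1^{2m-1}\rho$. Fix $c_1$ so that this is at most $-c_3\rho$ with $0<c_3\le1$. By Lemma \ref{U} the second term is at most
$$CB^2+B\,\big[CBe^{\omega^2\Var Z}-2\omega\sqrt b\,D(t)\big]\,\beta'(\omega\mu).$$
For large $n$ we have $D(t)\ge d\lambda_-/2$ and $\Var Z\le2\sigma^2\lambda_+$, so $Be^{\omega^2\Var Z}\le c_2\sqrt{eh}$. In view of \eqref{omega}, for all small $c_2$,
$$r\le-c_3\rho+CB^2-cB\omega\sqrt b\;\beta'(\omega\mu(t)),\qquad t\in\T_b,$$
with $c,C$ independent of $c_2$. As $B^2\le c_2^2(\varepsilon+\rho)$, this gives $r\le\varepsilon$ when $Cc_2^2\le c_3$.

By Lemma \ref{kernel} and the choice of $b$, $\int_{\T_b}\omega^2\mu^2\le R$. Hence $\omega^2\mu^2\le4R$ on a subset of $\T_b$ of measure at least $1/4$, and
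$$\int_0^1r\d t\le CB^2-cB\omega\sqrt b\le-\frac c2B\omega\sqrt b$$
for small $c_2$, because $B\le c_2\sqrt h$. By \eqref{omega} this proves $\Gamma_n(x)\ge cq_n\Psi_n(x)$.

\subsection{The estimator $\Lambda_n^\ast$}

Fix $\delta\in(0,1)$ and then a small $\eta$. Take a kernel of accuracy $\eta$ and put
$$b=\kappa h,\qquad L=\log\frac1\eta,\qquad D_\ast=(1+2\delta)Sd_0,\qquad V=\frac{D_\ast}{1-1/(2L)},\qquad u_0=\sqrt{2VL}.$$
In this subsection $C$ does not depend on $\eta$, and $o(1)$ refers to $n\to\infty$, uniformly in $\Lambda\in\F$ and $t\in\T_b$. The function $\psi$ is constant on $[u_0,\infty)$ and $|\psi(u)|\le\min\{|u|,u_0\}$. Its key property is
\begin{equation}\label{psi}
u^2-\psi(u)^2\ge2D_\ast\,(1-\psi'(u)-\eta),\qquad u\in\mathbb R .
\end{equation}
To prove it, let $\bar\psi(u)=u-\psi(u)$. On $[0,u_0]$ we have $\bar\psi'(u)=\eta e^{u^2/(2V)}\le e^{-u_0(u_0-u)/(2V)}$. Therefore $\bar\psi(u_0)\le2V/u_0$ and, by convexity, $\bar\psi(u)\le u/L$ on this interval. Moreover $u\bar\psi(u)\ge\int_0^us\bar\psi'(s)\d s=V(\bar\psi'(u)-\eta)$. Thus
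$$u^2-\psi^2=2u\bar\psi-\bar\psi^2\ge(2-1/L)V(\bar\psi'-\eta),$$
which is \eqref{psi} on $[0,u_0]$. Beyond $u_0$ the left side of \eqref{psi} increases and the right side is constant. Both sides are even.

Write $Z=Z_b(t)$. Adding a point to $X$ changes $Z$ by $O((nb)^{-1/2})$, and only if the point is within $Ab$ of $t$. Since $\psi'$ is Lipschitz, \eqref{mecke} gives
$$\Ex\,\psi(Z)M(\ell)=\sqrt b\,\big[D(t)\Ex\psi'(Z)+O((nb)^{-1/2})\big].$$
Consequently $r/b=\Ex\psi(Z)^2-2d\lambda(t)\Ex\psi'(Z)+o(1)\le u_0^2+o(1)$, and
\begin{equation}\label{price}
\varlimsup_n\frac{\PP(\Lambda_n^\ast)}{q_n}\le\kappa u_0^2=\frac{2\Pi L(1+2\delta)}{1-1/(2L)} .
\end{equation}
To find the gain, rewrite the expression for $r/b$ as
\begin{equation}\label{split}
\begin{split}
r/b&=\mu(t)^2-(2d-\sigma^2)\lambda(t)+E(t)+o(1),\\
E(t)&=\Ex\big[2d\lambda(t)(1-\psi'(Z))-(Z^2-\psi(Z)^2)\big].
\end{split}
\end{equation}
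We claim that
\begin{equation}\label{E}
E(t)\le2D_\ast\eta\quad\text{if }d\lambda(t)\le D_\ast,\qquad\quad E(t)\le C/u_0+o(1)\quad\text{in every case}.
\end{equation}
The first bound is \eqref{psi}. For the second, note that
$$1-\psi'(u)\le\mathbf 1\{|u|>u_0-1\}+e^{-u_0/(2V)},\qquad u^2-\psi(u)^2\ge2u_0\,\mathbf 1\{|u|>u_0+1\}.$$
The jumps of the Poisson integral $Z$ tend to zero and its variance stays between positive constants. So its distribution function is uniformly within $o(1)$ of that of a normal variable $Y$ with the same mean and variance. Let $p=\Pb(|Y|>u_0+1)$. Shifting the mean of $Y$ by $\pm2$ and applying the Cauchy--Schwarz inequality to the likelihood ratio gives $\Pb(|Y|>u_0-1)\le C\sqrt p$, whatever the mean. Hence
$$E(t)\le C\sqrt p-2u_0p+Ce^{-u_0/(2V)}+o(1)\le C/u_0+o(1).$$

Now take $\lambda_n\in\F$ and a subsequence along which $b^{-1}\int r\d t$ tends to $\varlimsup_n\sup_\F b^{-1}\int r\d t$. By \eqref{holder} we may assume that $\lambda_n$ converges uniformly, and its limit $\lambda_\infty$ belongs to $\F$. Each Fourier coefficient converges as well. Since $|\hat w|\le1$ and $|\hat w(0)|^2\le1/2$, Fatou's lemma gives
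$$\varlimsup_n\sum_k|\hat w(2\pi kb)|^2|c_k|^2\le R-\varliminf_n\sum_k(1-|\hat w(2\pi kb)|^2)|c_k|^2\le R-\tfrac12\|\lambda_\infty^{(m-1)}\|^2 .$$
From \eqref{split}, Lemma \ref{kernel} and \eqref{const} we get
$$\lim_n\frac1b\int_0^1r\d t\le-Sd_0+C\eta-\Sigma+\varlimsup_n\int_{\T_b}E(t)\d t,$$
where
$$\Sigma=\tfrac12\kappa^{2m-1}\|\lambda_\infty^{(m-1)}\|^2+(2d_0-\sigma_0^2)(\Lambda_\infty(1)-S)\ge0 .$$
If $\max\lambda_\infty\le(1+\delta)S$, then for small $\eta$ and large $n$ the first bound in \eqref{E} holds at all $t$. Otherwise the inequality $\max\lambda_\infty\le\Lambda_\infty(1)+\|\lambda_\infty^{(m-1)}\|$ shows that $\Sigma\ge c\delta^2$, and this exceeds $C/u_0$ for small $\eta$. In both cases, for $\eta$ below a threshold depending on $\delta$,
\begin{equation}\label{gain}
\varliminf_n\G(\Lambda_n^\ast)/q_n\ge\Pi-C\eta .
\end{equation}
Given a large $\gamma$, choose $L=\gamma/(2\Pi(1+3\delta))$. Then \eqref{price} and \eqref{gain} yield
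$$\varliminf_n\frac{\Gamma_n(\gamma q_n)}{q_n}\ge\Pi-C\exp\Big\{-\frac\gamma{2\Pi(1+3\delta)}\Big\}.$$
As $\delta$ is arbitrary, this is the bound needed in part (ii) of the Theorem. Letting $\gamma\to\infty$ also gives $\varliminf_n\Gamma_n(\infty)/q_n\ge\Pi$.

\subsection{Three lemmas on arbitrary estimators}

The first lemma is the identity behind the van Trees inequality. A \emph{cosine density of half-width $a_0$} is a translate of $a_0^{-1}\cos^2(\pi a/(2a_0))$, $|a|\le a_0$. Its Fisher information is $\pi^2/a_0^2$.

\begin{lemma}\label{vt}
Let $\lambda_\theta=\lambda_0\exp(n^{-1/2}\sum_j\theta_j\phi_j)$, where the sum is finite and $\lambda_0>0$ and the $\phi_j$ are bounded. Let the $\theta_j$ be independent, with normal or cosine densities $\nu_j$ of Fisher information $I_j$. For $f=\sum_jf_j\phi_j$ put
$$W=M(\ell-f)-\sum_jf_j\frac{\nu_j'}{\nu_j}(\theta_j).$$
With expectations under the joint law of $(\theta,X)$, if $\Ex g^2<\infty$ then
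$$\Ex r=\Ex g^2+2\Ex\, gW=\Ex(g+W)^2-\Ex W^2,\qquad\Ex W^2=\Ex\int_0^1(\ell-f)^2\lambda_\theta+\sum_jf_j^2I_j .$$
If $\Ex g^2=\infty$, then $\Ex r=\infty$.
\end{lemma}

\begin{proof}
The logarithmic derivative in $\theta_j$ of the joint density is $M(\phi_j)+(\nu_j'/\nu_j)(\theta_j)$. For fixed $X$ the joint density vanishes at both ends of the range of $\theta_j$. Hence this derivative has conditional mean zero given $X$ and is orthogonal to $g$. Insert this in \eqref{r}. The two terms of $W$ are orthogonal because the first is centered given $\theta$. The last claim follows from $\Ex r\ge\frac12\Ex g^2-2\Ex M(\ell)^2$.
\end{proof}

For periodic $y$ let $\|y\|_\ast=\|y\|+\|y^{(m-1)}\|$. If $\|y\|_\ast$ stays bounded and $\|y\|\to0$, then $y,\dots,y^{(m-2)}$ tend to zero uniformly, and the chain rule gives $\|(e^y)^{(m-1)}-y^{(m-1)}\|\to0$. Hence for any $S'\in(S,\lambda_+)$ and $R'<R$ there is $\zeta>0$ such that
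\begin{equation}\label{member}
\|y\|\le\zeta,\quad S'^2\|y^{(m-1)}\|^2\le R'\qquad\Longrightarrow\qquad S'e^y\in\F .
\end{equation}
In particular, with $S_1=(S+\lambda_+)/2$, we can fix $\zeta_0>0$ such that $S_1e^y\in\F$ whenever $\|y\|_\ast\le3\zeta_0$. Since $\|y\tilde y\|_\ast\le C\|y\|_\ast\|\tilde y\|_\ast$, we also have
\begin{equation}\label{log}
\|\log(1+y)\|_\ast\le2\|y\|_\ast\qquad\text{for small }\|y\|_\ast .
\end{equation}
Let $\ell^J$ be the part of the Fourier series of $\ell$ with frequencies $|j|\le J$. The coefficients of $\ell$ are $O(1/(1+|j|))$, so
\begin{equation}\label{ell}
\|\ell-\ell^J\|^2\le C/J,\qquad\|\ell^J\|_\ast\le CJ^{m-3/2}.
\end{equation}
From now on $K=\lceil1/\rho\rceil$. Then $\|\ell-\ell^K\|^2\le C\rho$, and $n^{-1/2}\|\ell^J\|_\ast\le C\sqrt\rho$ for all $J\le K$.

The second lemma says that a small price forces a small bias.

\begin{lemma}\label{bias}
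Suppose that $r\le\varepsilon<\infty$ on $\F$ at the point $t$. Then
$$|\Ex g|\le B_0:=C\sqrt{\varepsilon+\rho}$$
for every intensity $S_1e^y$ with $\|y\|_\ast\le2\zeta_0$.
\end{lemma}

\begin{proof}
The intensities $S_1\exp(y+a\ell^K/\sqrt n)$ lie in $\F$ for $|a|\le2a_0$, where $a_0=c\rho^{-1/2}$. They form an exponential family, so $\chi(a)=\Ex_ag$ is smooth on $[-a_0,a_0]$ with $\chi'(a)=\Ex_a\,gM(\ell^K)$. By \eqref{r},
$$\varepsilon\ge\Ex_ag^2+2\Ex_a\,gM(\ell-\ell^K)+2\chi'\ge\tfrac12\chi^2-C\rho+2\chi' .$$
Thus $\chi^2+4\chi'\le B_1^2:=2\varepsilon+2C\rho$. Wherever $\chi\ge2B_1$, we have $\chi'\le-\chi^2/8$. So if $\chi(0)>2B_1$, then $\chi\ge\chi(0)$ and $(1/\chi)'\ge1/8$ on $[-a_0,0]$, which forces $1/\chi(0)\ge a_0/8$. Hence $\chi(0)\le\max\{2B_1,8/a_0\}$. The same argument applies to $-\chi(-a)$.
\end{proof}

The third lemma limits the speed at which a bounded bias can vary. It is the source of the logarithm.

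\begin{lemma}\label{bern}
Let $u$ be bounded with $\int u^2\lambda\le N^2$, let $k\ge1$ be an integer, and let $\Ex_\lambda g^2<\infty$. Suppose that for $|a|\le\sqrt k/(4N)$ the intensity $\lambda(1+au/\sqrt n)$ is positive and that $|\Ex g|\le B_0$ under it. Then
$$|\Ex_\lambda\, gM(u)|\le4N\sqrt k\,\big[B_0+2^{-k}(\Ex_\lambda g^2)^{1/2}\big].$$
\end{lemma}

\begin{proof}
The likelihood ratio of this intensity with respect to $\lambda$ is the entire function of $a$
$$\mathcal L_a=\exp\Big(-a\sqrt n\int u\lambda\Big)\prod_i\Big(1+\frac{au(T_i)}{\sqrt n}\Big)=\sum_{j\ge0}a^jY_j,\qquad Y_1=M(u).$$
By \eqref{pgf}, $\Ex_\lambda\mathcal L_a\mathcal L_{a'}=\exp(aa'\int u^2\lambda)$ for complex $a,a'$. Cauchy's formula shows that the $Y_j$ are orthogonal and that $\Ex_\lambda Y_j^2\le N^{2j}/j!$. For $|a|\le\sqrt k/(4N)$, using $j!\ge(j/e)^j$,
$$\Ex_\lambda\Big(\sum_{j>k}a^jY_j\Big)^2\le\sum_{j>k}\Big(\frac{ek}{16j}\Big)^j\le4^{-k}.$$
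So the polynomial $P(a)=\sum_{j\le k}a^j\Ex_\lambda gY_j$ is bounded on this interval by $B_0+2^{-k}(\Ex_\lambda g^2)^{1/2}$. Bernstein's inequality states that $|P'(0)|\le(k/a_0)\max_{|a|\le a_0}|P(a)|$ for a polynomial of degree at most $k$. Taking $a_0=\sqrt k/(4N)$ gives the claim.
\end{proof}

\subsection{Part (i) of the Proposition}

Let $\phi_0=1$, and for $j\ge1$ let $\phi_j(s)=\sqrt2\cos2\pi js$ and $\phi_{-j}(s)=\sqrt2\sin2\pi js$. Consider the prior $\lambda=S_1e^y$, $y=n^{-1/2}\sum_{|j|\le J}\theta_j\phi_j$, where $\theta_j$ has the centered cosine density of half-width $a_j$ and
$$a_j^2=c\,nJ^{1-m}(1+|j|)^{-m}.$$
Since $\sum_{|j|\le J}(1+|j|)^{m-2}\le CJ^{m-1}$, a small $c$ ensures $\|y\|_\ast\le\zeta_0$. The prior is then carried by $\F$ and does not depend on $t$, so
$$n\G\le-\int_0^1\Ex r\d t .$$
We apply Lemma \ref{vt} with $f=\ell^J$, for which $\sum f_j^2I_j\le CJ^{2m-2}/n$. The choice $J=\lceil1/h\rceil$ gives $-\Ex r\le\Ex W^2\le Ch$ for every estimator. Hence $\Gamma_n(\infty)\le Cq_n$, which settles the case $z=1$.

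Now let $z<1$, so that $\varepsilon+\rho=hz$, and let the estimator have price at most $x$. Take
$$k=\lceil\log(e/z)\rceil,\qquad J=\lceil(nk)^{\frac1{2m-1}}\rceil,\qquad u=\ell^K-\ell^J .$$
As $k\le C\log n$, we have $kJ\rho\to0$ uniformly in $x$. In particular $J\le K$ for large $n$. Lemma \ref{vt} reads
\begin{equation}\label{three}
\Ex r=\Ex g^2+2\Ex\, gM(\ell-\ell^K)+2\Ex\, gM(u)-2\Ex\Big[g\sum_jf_j\frac{\nu_j'}{\nu_j}(\theta_j)\Big].
\end{equation}
The second term is at least $-\frac12\Ex g^2-C\rho$. In the fourth term we condition on $\theta$ and use Lemma \ref{bias}; its absolute value is at most $CB_0J^{m-1}/\sqrt n$.

For the third term we use Lemma \ref{bern} conditionally on $\theta$, with $N=CJ^{-1/2}$. Its hypothesis holds by Lemma \ref{bias} and \eqref{log}, because $\|au/\sqrt n\|_\ast\le C\sqrt{kJ\rho}\to0$ for $|a|\le\sqrt k/(4N)$. We obtain
$$2|\Ex\, gM(u)|\le CB_0\sqrt{k/J}+\tfrac12\Ex g^2+Ck4^{-k}/J .$$
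Therefore \eqref{three} gives
$$-\Ex r\le CB_0\Big(\sqrt{\frac kJ}+\frac{J^{m-1}}{\sqrt n}\Big)+C\rho+\frac{Ck4^{-k}}J .$$
Both terms in the parentheses are of order $\sqrt h\,k^{(m-1)/(2m-1)}$, and $B_0=C\sqrt{hz}$. The last two terms are at most $Chz$. So $-\Ex r\le Ch\Psi_n(x)$, which is the bound on $\Gamma_n(x)$.

For linear estimators we may assume $\varepsilon+\rho\le1$, since $\Gamma_n(\infty)\le Cq_n$. Write $g=n^{-1/2}\int v_t\d X+{\rm const}$, so that $\Ex g=\sqrt n\int v_t\lambda+{\rm const}$. Compare the intensities $S_1$ and $S_1(1+y)$. By Lemma \ref{bias}, \eqref{log} and homogeneity, $|\int v_ty|\le CB_0n^{-1/2}\|y\|_\ast$ for all $y$. At the intensity $\lambda\equiv S_1$, for any $J\ge1$, \eqref{r} and \eqref{ell} now give
$$\frac r{S_1}\ge\|v_t\|^2+2\int v_t(\ell-\ell^J)+2\int v_t\ell^J\ge-\frac CJ-\frac{CB_0J^{m-3/2}}{\sqrt n}.$$
With $J=\lceil(n/(\varepsilon+\rho))^{1/(2m-1)}\rceil$ this becomes $r\ge-Ch\Psi_n^{\rm lin}(x)$ for all $t$. Part (i) is proved.

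\subsection{Part (ii) of the Proposition}

We show that a nearly efficient estimator must be close, at some point $t$, to a known random variable under Pinsker's prior. It then stays close to it when a step is added to the intensity, and this produces a large pointwise error.

Fix a small $\eta>0$ with $S'=(1+\eta)S<\lambda_+$, and put
$$L=\log\frac1\eta,\qquad b=(1+\eta)\kappa h,\qquad I=S'bd_0=(1+\eta)^2\Pi h .$$
Projecting an estimator onto $[0,\lambda_+]$ does not increase any pointwise risk on $\F$. So we assume that it takes values in this interval. Then $|r|\le Cn(1+\Lambda(1)^2)$ for every intensity, in $\F$ or not.

\medskip\noindent\emph{Step 1: the prior.} Let $\varsigma$ be the periodic function equal to $\frac12-s$ on $[0,1)$. Its Fourier sums $\varsigma^J$ also satisfy \eqref{ell}. Almost everywhere,
$$\ell=t+\varsigma-\varsigma(\cdot-t)=t+\varsigma+\sum_{j\ne0}e_j\phi_j,\qquad e_j^2+e_{-j}^2=\frac2{(2\pi j)^2},$$
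where the $e_j$ depend on $t$. Put $H_j=H_0(2\pi jb)$ and $\mathcal J=\{j\ne0:H_j<1\}$. Let $\lambda_\theta=S'e^y$, where
$$y=n^{-1/2}(\theta_0+\theta_\ast\varsigma^K)+y_0,\qquad y_0=n^{-1/2}\sum_{j\in\mathcal J}\theta_j\phi_j,$$
and the coordinates are independent centered normal variables with variances
$$\tau_0^2=\tau_\ast^2=(h\rho)^{-1/2},\qquad\tau_j^2=\frac{1-H_j}{S'H_j},\quad j\in\mathcal J .$$
The two extra coordinates account for the total mass and for the jump of $\ell$ at the origin. We have $\Ex\|y_0\|^2\le Cn^{-1}b^{-m}\to0$ and, by convergence of Riemann sums,
$$S'^2\,\Ex\|y_0^{(m-1)}\|^2\sim\frac{S'}{2\pi nb^{2m-1}}\int_{-1}^1(|\xi|^{m-2}-\xi^{2m-2})\d\xi=(1+\eta)^{2-2m}R<R .$$
Both norms are Lipschitz functions of the standard normal vector $(\theta_j/\tau_j)$, with squared constant at most $n^{-1}\max_{\mathcal J}(2\pi j)^{2m-2}\tau_j^2\le Ch$. Also $\|y-y_0\|_\ast\le C\sqrt\rho\,(|\theta_0|+|\theta_\ast|)$, and $\rho\tau_0^2=\sqrt{\rho/h}$. Gaussian concentration and \eqref{member} show that
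$$\Pb(\lambda_\theta\notin\F)\le C\exp(-n^c),$$
and that $\lambda_\theta\to S'$ uniformly in probability. Since $\sup_s\Var y(s)\to0$, we also have $\Ex\lambda_\theta\to S'$ uniformly and $\Ex\Lambda(1)^4\le C$. Hence the event $\{\lambda_\theta\notin\F\}$ contributes $o(h)$ to $\Ex r$, uniformly in $t$.

All these conclusions remain true if $a\ell^K/\sqrt n$ is added to $y$, uniformly for $a=O(h^{-1/2})$, because the norm $\|\cdot\|_\ast$ of this term is $O(\sqrt{\rho/h})$.

\medskip\noindent\emph{Step 2: a consequence of near efficiency.} Apply Lemma \ref{vt} with
$$f=t+\varsigma^K+\sum_{j\in\mathcal J}(1-H_j)e_j\phi_j,\qquad W=M(\ell-f)+\sum\frac{f_j\theta_j}{\tau_j^2}.$$
Sums without limits run over $\mathcal J\cup\{0,\ast\}$. Since $\ell-f=(\varsigma-\varsigma^K)+\sum_{j\ne0}H_je_j\phi_j$, \eqref{const} gives, uniformly in $t$,
\begin{equation}\label{info}
S'\|\ell-f\|^2+\sum\frac{f_j^2}{\tau_j^2}=S'\sum_{j\ne0}\frac{H_j^2+H_j(1-H_j)}{(2\pi j)^2}+o(h)=I+o(h).
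\end{equation}
Thus $\Ex W^2=I+o(h)$, and
\begin{equation}\label{near}
0\le\int_0^1\Ex(g+W)^2\d t\le I-n\G+o(h).
\end{equation}
As $\eta$ is arbitrary, this proves $\varlimsup_n\Gamma_n(\infty)/q_n\le\Pi$.

Suppose now that along a subsequence, to which we restrict attention, there are estimators with
\begin{equation}\label{assume}
\G\ge(1-\eta)\Pi q_n,\qquad\PP\le\gamma q_n .
\end{equation}
By \eqref{near}, for large $n$ there is a point $t=t_n$ with $\Ex(g+W)^2\le4\eta I$. We fix this point. Denoting the joint law of $(\theta,X)$ by $\Qb_0$, we have
\begin{equation}\label{markov}
\Qb_0(|g+W|>\sqrt I)\le4\eta .
\end{equation}

\medskip\noindent\emph{Step 3: change of measure.} For a fixed $\alpha>0$ put $a=\alpha/\sqrt I$ and $u=\ell^K-f$. Under the law $\Qb_\alpha$, let the $\theta_j$ be independent $\N(af_j,\tau_j^2)$, and let $X$ have, given $\theta$, the intensity $n\lambda_\theta\exp(au/\sqrt n)$. The marginal law of $X$ is then the one obtained from the random intensity
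\begin{equation}\label{shift}
S'\exp(y+a\ell^K/\sqrt n),
\end{equation}
with $y$ distributed as in Step 1. We keep $M$ and $W$ as the same functions of $(\theta,X)$ as under $\Qb_0$. Then
$$\log\frac{\d\Qb_\alpha}{\d\Qb_0}=aM(u)+a\sum\frac{f_j\theta_j}{\tau_j^2}-\frac{a^2}2\sum\frac{f_j^2}{\tau_j^2}-n\int_0^1\Big(e^{au/\sqrt n}-1-\frac{au}{\sqrt n}\Big)\lambda_\theta .$$
The function $u$ is a trigonometric polynomial of degree at most $K$ with coefficients $O(1/(1+|j|))$. So $\sup|u|\le C\log n=o(\sqrt{nI})$. Moreover $\|u\|^2=\|\ell-f\|^2+o(h)$ and $M(\ell-\ell^K)=o_P(\sqrt h)$ under $\Qb_0$. By \eqref{pgf}, the conditional characteristic function of $M(u)/\sqrt I$ given $\theta$ is $\exp(-\xi^2S'\|u\|^2/(2I))+o_P(1)$. With \eqref{info} it follows that, under $\Qb_0$,
$$\frac W{\sqrt I}\Longrightarrow\N(0,1),\qquad\log\frac{\d\Qb_\alpha}{\d\Qb_0}=\frac{\alpha W}{\sqrt I}-\frac{\alpha^2}2+o_P(1).$$
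By Le Cam's third lemma \cite[Example 6.7]{V}, under $\Qb_\alpha$ the variable $W/\sqrt I$ tends in law to $\N(\alpha,1)$ and the log-likelihood ratio to $\N(\alpha^2/2,\alpha^2)$.

Put $\alpha_1=L^{1/4}$, and let $\alpha$ lie in the interval
$$\mathcal A=[\sqrt{2L}-\alpha_1-2,\ \sqrt{2L}-\alpha_1].$$
Then $\alpha^2/2+\alpha\alpha_1\le L-\alpha_1^2/2$. Splitting according to whether the log-likelihood ratio exceeds $\alpha^2/2+\alpha\alpha_1$, we deduce from \eqref{markov} that
$$\varlimsup_n\Qb_\alpha(|g+W|>\sqrt I)\le4e^{-\alpha_1^2/2}+\Phi(-\alpha_1),$$
where $\Phi$ is the standard normal distribution function. Also $\Qb_\alpha(W<(\alpha-\alpha_1)\sqrt I)\to\Phi(-\alpha_1)$. Outside these two events $|g|\ge(\alpha-\alpha_1-1)\sqrt I$. Therefore, for every $\alpha\in\mathcal A$,
\begin{equation}\label{large}
\varliminf_n\frac{\Ex_\alpha g^2}I\ge G_\eta^2:=(\sqrt{2L}-2\alpha_1-3)^2\big(1-2\Phi(-\alpha_1)-4e^{-\alpha_1^2/2}\big).
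\end{equation}
Note that $G_\eta^2\sim2L$ as $\eta\to0$.

\medskip\noindent\emph{Step 4: from a large correction to a large risk.} Let $\alpha$ be independent of $y$, with the cosine density on $\mathcal A$, and use the intensity \eqref{shift}. Apply Lemma \ref{vt} conditionally on $y$, with the single coordinate $a$ and $f=\ell^K$. The Fisher information is $\pi^2I$, so the variable $W$ of that lemma has second moment $\pi^2I+O(\rho)$. By \eqref{assume} and the last sentence of Step 1,
$$\gamma h+o(h)\ge\Ex r\ge\Ex g^2-2(\Ex g^2)^{1/2}(\pi^2I+O(\rho))^{1/2}.$$
Fatou's lemma and \eqref{large} give $\varliminf_n\Ex g^2/I\ge G_\eta^2$. For small $\eta$ we have $G_\eta>2\pi$, and so \eqref{assume} implies
$$\gamma\ge\Pi\,(G_\eta^2-2\pi G_\eta)=(2+o(1))\,\Pi L,\qquad\eta\to0 .$$

Finally, fix $\delta\in(0,1)$, and for a large $\gamma$ choose $L=\gamma/(2\Pi(1-\delta))$. The last inequality then fails, so \eqref{assume} holds along no subsequence. This means that
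$$\varlimsup_n\frac{\Gamma_n(\gamma q_n)}{q_n}\le\Pi-\Pi\exp\Big\{-\frac\gamma{2\Pi(1-\delta)}\Big\}.$$
Since $\delta$ is arbitrary, the Proposition and the Theorem are proved.\qed

\end{document}
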